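# On the Universality of a Single Smooth Generator for Distributions on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of generative models describes low-dimensional data in two ways. One takes the data to be the image of a uniform vector in $[0,1]^d$ under a single smooth map. The other assumes a smooth density on a $d$-dimensional manifold. Because a closed manifold has no global chart, the second setting is usually handled with multi-chart generators or topology-matched priors. We show that the first setting contains the second: every smooth positive density on a closed connected $d$-manifold is exactly the image of the uniform law under a map that is smooth on the closed cube. More generally, a compact $d$-dimensional latent space generates the density if and only if it immerses in the manifold. Cubes and balls are therefore universal, whereas spheres and tori are not for $d\ge2$. The generator has optimal Hölder regularity. It is many-to-one, which is unavoidable already for the two-sphere. As a consequence, an adversarial estimator with one smooth generator attains the minimax rate on manifolds of unknown topology.

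## 1 Introduction

A push-forward generative model draws a latent vector from a simple prior and applies a learned map. Many statistical guarantees for generative models assume that the data, possibly up to noise, are a smooth image of a low-dimensional latent vector, typically uniform on a cube [5, 20, 26]. The rates then depend on the latent dimension and on the smoothness of this map.

The usual justification is the manifold hypothesis, but the relation between the two assumptions is unclear. A sphere has no global chart, and invertible generators cannot change the topology of their support [6]. This has motivated priors whose topology matches the data [9] and models with several charts [19]. The minimax theory is divided in the same way. In the manifold model of [22], a single generator is optimal, but the manifold is the image of a latent torus. Generative estimators for general manifolds assemble many local generators [21, 23]. We ask:

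> *Can one smooth generator, with latent dimension equal to the intrinsic dimension, produce every smooth distribution on a manifold of unknown topology? If so, from which priors?*

To our knowledge, this was unresolved even for the uniform laws on the square and the two-sphere. We answer it for the cube and for all compact latent manifolds with smooth, possibly empty, boundary.

Dropping injectivity does not by itself settle the question. A smooth generator with bounded output density has no critical points, and each of its branches carries positive density right up to where it ends. The resulting jump must be cancelled by another branch that starts along exactly the same hypersurface. Adding that branch creates new ends, which need cancelling in turn.

We stop this regress by running a tube many times around a fixed closed circuit in the manifold. Each lap is deformed only where it lies side by side with itself. It then supplies new cancelling branches without needing any beyond those of the undeformed circuit.

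**Contributions.** Our results are as follows. Related work is discussed in Appx. A.

- We prove that a smooth generator exists exactly when the latent space immerses in the data manifold, and we classify the universal priors (§4.1).
- For manifolds of smoothness $\beta$ with densities of smoothness $\beta-1$, we obtain generators of smoothness $\beta$, with one norm bound for the whole model class (§4.1).
- We show that non-injectivity can be made arbitrarily rare but cannot in general be removed (§4.1).
- We deduce that a single-generator adversarial estimator is minimax optimal without knowledge of the topology (§4.2).

## 2 Preliminaries: Push-Forward Generative Models

Write $Q=[0,1]^d$, $U$ for the uniform law on $Q$, and $g_\#\pi$ for the image of a law $\pi$ under $g$. For $s>0$ and $k=\lceil s\rceil-1$, the Hölder norm $\|\cdot\|_{H^s}$ bounds the derivatives of order at most $k$ and the $(s-k)$-Hölder seminorms of those of order $k$. The norm $H^0$ is the supremum norm. On a compact manifold we use a fixed finite atlas. Set

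$$\mathcal G_B=\{g:Q\to\mathbb R^D:\|g\|_{H^\beta}\le B\},\qquad d_\gamma(\mu,\nu)=\sup_{\|f\|_{H^\gamma}\le1}\int f\,d(\mu-\nu).$$

On bounded sets, $d_1$ is equivalent to the Wasserstein-1 distance. Given independent samples $X_1,\dots,X_n\sim\mu$, generators $\mathcal G\subseteq\mathcal G_B$ and discriminators $\mathcal F$, the adversarial estimator is

$$\hat g\in\arg\min_{g\in\mathcal G}\ \max_{f\in\mathcal F}\Big|\int f\circ g\,dU-\frac1n\sum_{i=1}^nf(X_i)\Big|.\tag{1}$$

The class $\mathcal G_B$ is compact under uniform convergence. An estimator confined to it can therefore be consistent only if $\mu=g_\#U$ holds *exactly* for some $g\in\mathcal G_B$.

## 3 Problem Formulation

### 3.1 Latent Spaces and Generators

Smooth means $C^\infty$, and all regularity is required up to the boundary. A *closed* manifold is compact, connected and without boundary. An *immersion* between $d$-manifolds is a map whose differential is invertible at every point, boundary points included.

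**Definition 3.1** (Latent space). A *latent space* $Z$ is either $Q$ or a compact connected smooth $d$-manifold with smooth, possibly empty, boundary. A *prior* $\pi$ is a law on $Z$ with a smooth, everywhere positive density.

**Definition 3.2** (Generator). A *generator* of $\mu$ is a map $g$ with $g_\#\pi=\mu$. The prior is *universal* if every smooth positive probability density on every closed smooth $d$-manifold has a smooth generator.

> **Example 3.1.** The map $(u,v)\mapsto\big(2\sqrt{v(1-v)}\cos2\pi u,\ 2\sqrt{v(1-v)}\sin2\pi u,\ 1-2v\big)$ generates the uniform law on $S^2$ from the square, but it is not Lipschitz. Using the polar angle as the second coordinate makes the map smooth, but the output density then blows up at the poles.

### 3.2 Assumptions on the Data

**Assumption 3.1** (Smooth target). $M$ is a closed smooth $d$-manifold, and $\mu$ is a law on $M$ with a smooth positive density.

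For statistical statements we use a model of the standard type [10, 23].

**Assumption 3.2** (Hölder target). Fix a non-integer $\beta>1$ and $L\ge1$. The law $\mu$ has a density $p\ge1/L$ on a closed $d$-dimensional submanifold $M\subset\mathbb R^D$ contained in the ball of radius $L$. For each $x\in M$, inside the open ball of radius $1/L$ about $x$:

1. $M$ coincides with a graph $\{x+v+\varphi_x(v)\}$, where $\varphi_x:T_xM\to(T_xM)^\perp$ and $\|\varphi_x\|_{H^\beta}\le L$;
2. in the coordinate $v$, the density $p$ is the restriction of a function of $H^{\beta-1}$ norm at most $L$.

We write $\mathcal P$ for this class of laws.

## 4 Exact Generation on Manifolds of Arbitrary Topology

### 4.1 Existence of Smooth Generators

**Theorem 4.1** (Immersion is the only obstruction). *Let $\pi$ be a prior on a $d$-dimensional latent space $Z$, and let Asm. 3.1 hold. The following are equivalent:*

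1. *$\mu$ has a $C^1$ generator;*
2. *there is a smooth immersion $Z\to M$;*
3. *$\mu$ has a smooth generator.*

*When they hold, for every $\eta>0$ the smooth generator can be chosen injective on a set of prior mass at least $1-\eta$.*

The immersion in (2) need not be onto. For the cube, any small coordinate patch will do.

**Corollary 4.1** (Universal priors). *Every prior on the cube is universal. For $d\ge2$, a prior on any other latent space $Z$ is universal if and only if $Z$ is parallelizable and has nonempty boundary.*

**Theorem 4.2** (Uniform Hölder bound). *There is $B=B(d,D,\beta,L)$ such that every $\mu\in\mathcal P$ equals $g_\#U$ for some $g\in\mathcal G_B$.*

> **Remark 4.1.** The exponent is optimal. By Step 1 in Appx. B.2, every $C^1$ generator is an immersion, so $M$ is as smooth as $g$ near the image of an interior point. Composing with the coordinatewise normal distribution function gives the same conclusion for the prior $N(0,I_d)$, with bounded $H^\beta(\mathbb R^d)$ norm.

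In general one cannot take $\eta=0$ in Thm. 4.1.

**Proposition 4.1** (Overlap is necessary). *Under Asm. 3.1, suppose that either*

- *(a) $Z$ is a closed ball, $d\ge2$, and $M$ is simply connected; or*
- *(b) $Z$ is the square and $M$ is a surface of nonzero Euler characteristic.*

*Then every $C^1$ generator maps two disjoint nonempty open sets diffeomorphically onto the same open set.*

### 4.2 Consequences for Distribution Estimation

**Corollary 4.2** (One generator is minimax optimal). *Let $1\le\gamma\le\beta$, and take $B$ from Thm. 4.2. For each $n\ge2$ there are finite classes $\mathcal G\subset\mathcal G_B$ and $\mathcal F$, depending only on $n,d,D,\beta,\gamma,L$, for which (1) satisfies*

$$\sup_{\mu\in\mathcal P}\mathbb E\,d_\gamma(\hat g_\#U,\mu)\le C\begin{cases}n^{-\frac{\beta-1+\gamma}{2\beta-2+d}},&\gamma<d/2,\\ n^{-1/2}\log n,&\gamma=d/2,\\ n^{-1/2},&\gamma>d/2,\end{cases}$$

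*with $C$ independent of $n$. For large $L$, no estimator improves on these rates, except possibly for the logarithm at $\gamma=d/2$.*

> **Insight 4.1** (Several charts are not needed for optimal rates). The exponents are those that Tang and Yang [23] attain, up to logarithms, with a mixture of local generators. More broadly, any guarantee whose only assumption on the data is $\mu=g_\#U$ with $g\in\mathcal G_B$ now applies to all of $\mathcal P$.

> **Insight 4.2** (A latent boundary helps). A closed $d$-dimensional latent space generates only the $d$-manifolds that it covers. For example, Hölder-bounded generators on $\mathbb T^2$ with $\beta>1$ are inconsistent for the uniform law on $S^2$, whatever the norm bound. Cutting the torus open into a square removes this obstruction.

## 5 Conclusion

Topology does not prevent a single smooth generator on the cube from producing a smooth distribution on a closed manifold. The generator may have to be many-to-one, but it needs neither extra latent dimensions nor a loss of regularity. Extensions and limitations are discussed in Appx. C.

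## References

[1] K. Basu, A. Owen. Transformations and Hardy–Krause variation. *SIAM J. Numer. Anal.*, 2016.

[2] C. Beltrán, D. Ferizović, P. López-Gómez. Measure-preserving mappings from the unit cube to some symmetric spaces. arXiv:2303.00405.

[3] M. Bruveris, P. Michor, A. Parusiński, A. Rainer. Moser's theorem on manifolds with corners. *Proc. AMS*, 2018.

[4] Y. Cai et al. On the value of cross-modal misalignment in multimodal representation learning. arXiv:2504.10143.

[5] M. Chae, D. Kim, Y. Kim, L. Lin. A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. *JMLR*, 2023.

[6] R. Cornish, A. Caterini, G. Deligiannidis, A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.

[7] B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. IHP Anal. Non Linéaire*, 1990.

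[8] B. Dahal et al. On deep generative models for approximation and estimation of distributions on manifolds. *NeurIPS*, 2022.

[9] T. Davidson et al. Hyperspherical variational auto-encoders. *UAI*, 2018.

[10] V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Relat. Fields*, 2022.

[11] M. Hirsch. On imbedding differentiable manifolds in Euclidean space. *Ann. Math.*, 1961.

[12] M. Hirsch. *Differential Topology*. Springer, 1976.

[13] A. Katok. Bernoulli diffeomorphisms on surfaces. *Ann. Math.*, 1979.

[14] D. McDuff. Groupoids, branched manifolds and multisections. *J. Symplectic Geom.*, 2006.

[15] J. Moser. On the volume elements on a manifold. *Trans. AMS*, 1965.

[16] A. Owen. Local antithetic sampling with scrambled nets. *Ann. Statist.*, 2008.

[17] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.

[18] A. Salmona et al. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

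[19] S. Schonsheck, J. Chen, R. Lai. Chart auto-encoders for manifold structured data. Preprint, 2019.

[20] N. Schreuder, V.-E. Brunel, A. Dalalyan. Statistical guarantees for generative models without domination. *ALT*, 2021.

[21] A. Stéphanovitch. Generative model for optimal density estimation on unknown manifold. Preprint, 2025.

[22] A. Stéphanovitch, E. Aamari, C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*, 2024.

[23] R. Tang, Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*, 2023.

[24] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[25] K. Wang, H. Niu, Y. Wang, D. Li. Deep generative models: complexity, dimensionality, and approximation. arXiv:2504.00820.

[26] K. Yakovlev, N. Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. *COLT*, 2025.

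# Appendices

## A Related Work

**Estimation on unknown manifolds.** Divol [10] obtains minimax Wasserstein rates with a non-generative estimator. Tang and Yang [23] treat the distances $d_\gamma$ by joining local generators with a partition of unity, and Stéphanovitch [21] glues local charts. The closest single-generator result is that of Stéphanovitch, Aamari and Levrard [22], who assume that the data are a smooth image of a torus. We derive the existence of a generator from the manifold model, for every topology.

**Expressivity of generators.** Dahal et al. [8] and Wang et al. [25] approximate distributions on manifolds by network push-forwards. These results do not keep a higher-order Hölder norm bounded as the error vanishes. Known impossibility results concern invertible maps [6] or separated modes [18], and do not apply to many-to-one maps onto a connected support.

**Measure-preserving parametrizations.** Katok [13] maps a ball onto a compact manifold by a measure-preserving map that is a smooth embedding on the interior. Beltrán et al. [2] give explicit maps from the cube to symmetric spaces. By Prop. 4.1, essentially injective maps of this kind cannot in general be $C^1$ up to the boundary. Cai et al. [4] sum densities over branches and apply the Rosenblatt transformation [17] to obtain a smooth $k$-to-one map of the open square that preserves the uniform law. Lem. B.1 uses the same two devices with variable weights. Our balance condition resembles the weight condition for branched manifolds [14], where the weights are locally constant.

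## B Proofs

We use two classical results.

**Disc theorem** [12, Ch. 8, Thms. 3.1–3.2]. Let $X$ be a connected $d$-manifold without boundary, with $d\ge2$. Consider smooth embeddings of a closed $d$-ball in $X$, all orientation-preserving if $X$ is oriented. Any such embedding is carried to any other by a compactly supported diffeomorphism of $X$. The same holds for ordered pairs of embeddings with disjoint images.

**Moser's theorem** [15, 3]. On a compact connected manifold, possibly with boundary or corners, any two smooth positive probability densities are related by a smooth diffeomorphism. On the cube one may use Rosenblatt transformations.

### B.1 Lemmas

Let $N$ be a compact $d$-manifold, possibly with corners, and let $\Gamma:N\to M$ be a smooth immersion. Its fibres are finite. Call $\Gamma$ *balanced* if some smooth $w:N\to(0,\infty)$ satisfies

$$\sum_{z\in\Gamma^{-1}(x)}w(z)=1\quad\text{for almost every }x\in M.\tag{2}$$

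**Lemma B.1** (From weights to generators). *If there is a balanced immersion $\Gamma:Z\to M$, then for every $\eta>0$ the law $\mu$ has a smooth generator that is injective on a set of prior mass at least $1-\eta$.*

*Proof.* The density $\nu=w\,\Gamma^*\mu$ is smooth and positive on $Z$. Changing variables on each branch and using (2) gives $\Gamma_\#\nu=\mu$. Moser's theorem gives a diffeomorphism $T$ of $Z$ with $T_\#\pi=\nu$. Then $g=\Gamma\circ T$ is a smooth generator.

For the last claim we first adjust $w$. Near each point outside the closed null set $\Gamma(\partial Z)$, the map $\Gamma$ has a smooth inverse branch. We can thus choose finitely many disjoint open sets $O_i$ with inverse branches $\sigma_i$, and smooth $\chi_i:M\to[0,1)$ compactly supported in $O_i$, such that $\chi=\sum_i\chi_i$ satisfies $\int\chi\,d\mu\ge1-\eta$. The weight

$$(1-\chi\circ\Gamma)\,w+\sum_i\mathbf 1_{\sigma_i(O_i)}\,\chi_i\circ\Gamma$$

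is smooth, positive and satisfies (2). With this weight, $\bigcup_i\sigma_i(O_i)$ has $\nu$-mass at least $1-\eta$, and $\Gamma$ is injective there. ∎

For $z\in N$, choose a compact neighbourhood $V$ on which $\Gamma$ is injective. The *sheet* at $z$ is the germ of the set $\Gamma(V)$ at $\Gamma(z)$. It does not depend on $V$. A subset of a fibre $\Gamma^{-1}(x)$ is *complete* if its sheets tile a neighbourhood of $x$, meaning that their indicators sum to one almost everywhere near $x$. An interior point is complete by itself.

**Lemma B.2** (Balance is local). *If every point of $N$ belongs to a complete set, then $\Gamma$ is balanced.*

*Proof.* The image is closed, and by completeness it is also open. So $\Gamma$ is onto.

Fix $x$, with fibre $\{z_1,\dots,z_r\}$. Choose disjoint compact neighbourhoods $V_i$ of the $z_i$ on which $\Gamma$ is injective. By compactness, some open $O_x\ni x$ satisfies $\Gamma^{-1}(O_x)\subset\bigcup_i\operatorname{int}V_i$. Shrink $O_x$ so that every complete subset of the fibre tiles it.

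Let $m$ be the number of complete subsets, and let $m_i\ge1$ be the number that contain $z_i$. Set $w_x=m_i/m$ on $V_i\cap\Gamma^{-1}(O_x)$. Averaging the $m$ tilings shows that $w_x$ satisfies (2) on $O_x$.

Finally, take a finite smooth partition of unity $(\rho_x)$ subordinate to the sets $O_x$. Then $w=\sum_x(\rho_x\circ\Gamma)\,w_x$ is smooth, positive and satisfies (2). ∎

The next lemma is the theorem of Dacorogna and Moser [7]. We recall their argument because we need it on a closed manifold and with a uniform bound.

**Lemma B.3** (Gain of one derivative). *Let $M_0$ be a closed smooth Riemannian manifold of volume one, and let $\beta>1$ be a non-integer. Let $p\ge1/A$ be a probability density with $\|p\|_{H^{\beta-1}}\le A$. Then $p\,\mathrm{vol}=T_\#\mathrm{vol}$ for a diffeomorphism $T$ whose $H^\beta$ norm is bounded in terms of $M_0,\beta,A$.*

*Proof.* Write $\|\cdot\|_s$ for the $H^s$ norm, and fix $0<a<\min(\beta-1,1)$. By Schauder's estimates, $S=\nabla\Delta^{-1}$ maps mean-zero $H^s$ functions boundedly to $H^{s+1}$ vector fields for non-integer $s>0$.

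For a $C^1$-small vector field $X$, the diffeomorphism $\Phi_X(x)=\exp_xX(x)$ has Jacobian $1+\operatorname{div}X+E(X)$. Here $E(X)$ has mean zero and is a smooth function of $(x,X,\nabla X)$ that vanishes to second order at $X=\nabla X=0$. For fields that are small in $H^{1+a}$, the Hölder product and composition estimates give

$$\|E(X)-E(Y)\|_a\le C(\|X\|_{1+a}+\|Y\|_{1+a})\|X-Y\|_{1+a},\qquad \|E(X)\|_{\beta-1}\le C\|X\|_{1+a}\|X\|_\beta .$$

Suppose $f\in H^{\beta-1}$ has mean one and $\|f-1\|_a\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(M_0,\beta)$ is small. The iteration $X\mapsto S(f-1-E(X))$, started at zero, then contracts in $H^{1+a}$ and stays bounded by $C\|f-1\|_{\beta-1}$ in $H^\beta$. Its limit gives a diffeomorphism $\Phi$ with Jacobian $f$.

Mollify $p$ at a small scale depending only on $M_0,\beta,A$, and multiply by a constant. This gives a smooth positive $q$ such that $f=p/q$ has mean one and $\|f-1\|_a\le\varepsilon_0$. The corresponding $\Phi$ sends $p$ to the density $\rho=q\circ\Phi^{-1}$, which is bounded in $H^\beta$ and bounded below.

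The vector fields $S(\rho-1)/((1-t)\rho+t)$, $t\in[0,1]$, are bounded in $H^\beta$. By the continuity equation, their time-one flow $\Psi$ sends $\rho$ to $1$. Take $T=(\Psi\circ\Phi)^{-1}$. ∎

### B.2 Proof of Theorem 4.1

The implication (3)⇒(1) is trivial. Step 1 proves (1)⇒(2). Steps 2–7 turn an arbitrary immersion $h:Z\to M$ into a balanced one, and Lem. B.1 then gives (3) and the final claim.

**Step 1** (Generators are immersions). Suppose the differential of a $C^1$ generator $g$ is singular at $z$. The ball of radius $r$ about $z$ has prior mass at least a constant times $r^d$, also when $z\in\partial Z$. In a chart, its image lies within distance $o(r)$ of a $(d-1)$-dimensional disc of radius $O(r)$. The image therefore has $\mu$-mass $o(r^d)$, contradicting $g_\#\pi=\mu$. So $g$ is an immersion, and any smooth map sufficiently $C^1$-close to $g$ proves (2).

**Step 2** (Model shapes). If $\partial Z=\emptyset$, then $h$ is balanced by Lem. B.2. If $Z$ is an interval, wrap it once around the circle $M$. Otherwise $d\ge2$, and we choose a cross-section $F\subset\mathbb R^{d-1}$ and an integer $c$ as follows.

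- *Cube case.* Take $F=[0,1]^{d-1}$ and $c=d-1$.
- *Smooth-boundary case.* Take $c=1$. Let $F$ be a compact convex set with smooth boundary that contains $[-1,1]^{d-2}\times[0,1]$ and on which the last coordinate is nonnegative.

Put $I=(-1,1)^d$ and $W=\mathbb R^{d-c}\times[0,\infty)^c$. In both cases,

$$(\mathbb R\times F)\cap I=W\cap I.\tag{3}$$

For $s\in\{\pm1\}^c$, let $R_s$ multiply the last $c$ coordinates by the entries of $s$, and the first coordinate by their product. This is an orientation-preserving involution. The *wedges* $W_s=R_sW$ tile $\mathbb R^d$, and each is invariant under reflection of the first coordinate.

Fix a closed ball $\mathbb B$ about the origin whose interior contains $\bar I$ and $[-2,2]\times F$. Orient $M$ if it is orientable. A *patch* is a smooth embedding $\mathbb B\to M$ whose image has $\mu$-mass below $1/2$, and which preserves orientation if $M$ is oriented. By compactness, there are finitely many patches $\kappa_j$ such that the sets $\kappa_j(I)$ cover $M$.

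We also fix a patch $a_0$, which is arbitrary in the cube case. In the smooth-boundary case, use a boundary chart to identify a small piece of $Z$ with $\mathbb B\cap\{u_1\le-2\}$, with $\partial Z$ corresponding to $u_1=-2$. If the piece is small enough, $h$ extends from it to a patch $a_0$. Reflecting the second coordinate corrects the orientation if needed.

**Step 3** (A closed tube through all patches). List $a_0$ and all the patches $\kappa_j\circ R_s$ in a cyclic order. Two patches never cover $M$, so between consecutive entries we can insert a patch disjoint from both. This gives a cyclic list $a_0,\dots,a_{m-1}$ in which consecutive images are disjoint.

Let $\mathbf e$ be the first basis vector, and fix $\ell>\operatorname{diam}\mathbb B$. Embed in $M$ a large ball containing $\mathbb B$ and $\mathbb B+\ell\mathbf e$, preserving orientation if $M$ is oriented. Composing with a diffeomorphism from the disc theorem for pairs, we obtain for each $i$ modulo $m$ an embedding $E_i$ of the large ball with

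$$E_i(u)=a_i(u),\qquad E_i(u+\ell\mathbf e)=a_{i+1}(u)\qquad(u\in\mathbb B).$$

Define $\Gamma:\mathbb R\times F\to M$ by $\Gamma(u)=E_i(u-i\ell\mathbf e)$ for $i\ell\le u_1\le(i+1)\ell$. Adjacent definitions agree near each junction. Hence $\Gamma$ is a smooth immersion with period $\tau=m\ell$. By construction, there are distinct multiples $t_{j,s}\in(0,\tau)$ of $\ell$ such that

$$\Gamma(t_{j,s}\mathbf e+u)=\kappa_j(R_su)\qquad(u\in W\cap I).\tag{4}$$

**Step 4** (Latent spaces with $K$ laps). For $K\ge1$ we define a compact manifold $N_K$ and an immersion $\Gamma_K:N_K\to M$.

In the cube case, $N_K=(\mathbb R/K\tau\mathbb Z)\times F$, and $\Gamma_K$ is induced by $\Gamma$.

In the smooth-boundary case, attach the cylinder $[-2,K\tau+2]\times F$ to $Z$ along $\{-2\}\times F$. Round the two corners in the same way for all $K$, within $\mathbb B\cap\{u_1<-1\}$ and $\{u_1>K\tau+1\}$ respectively. The result $N_K$ is the boundary connected sum of $Z$ with a ball, so it is diffeomorphic to $Z$. Let $\Gamma_K$ equal $h$ on $Z$, $a_0$ near the base of the cylinder, and $\Gamma$ on the cylinder. These definitions agree where they overlap.

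The $k$-th *lap* is the part $(k-1)\tau\le u_1\le k\tau$ of the cylinder. By periodicity, every sheet of $\Gamma_K$ is a sheet of $\Gamma_1$, whatever the value of $K$.

**Step 5** (Deforming a lap). Let $\psi$ be a compactly supported diffeomorphism of $I$, and fix an index $j$. Measure position from the start of a lap. The *$(j,\psi)$-deformation* of that lap replaces (4), for this $j$ and all $s$, by

$$t_{j,s}\mathbf e+u\ \longmapsto\ \kappa_j\big(\psi(R_su)\big)\qquad(u\in W\cap I).$$

Call these points *active*. By (3) they form a relatively open set, and the map changes only on a compact subset of it. The result is therefore still a smooth immersion. It has two properties.

- **(P1)** Near every inactive point, the map is unchanged.
- **(P2)** If $v\in I\cap W_s$, the active point $t_{j,s}\mathbf e+R_sv$ is sent to $\kappa_j\psi(v)$, and its sheet is the germ of $\kappa_j\psi(W_s\cap I)$.

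The wedges containing $v$ tile a neighbourhood of $v$. By (P2), every active point thus belongs to a complete set within its own lap.

**Step 6** (Finitely many deformations complete all sheets of $\Gamma_1$). Fix $z\in N_1$. Write $D_r$ for the open ball of radius $r<1$ about the origin. For small $r$, a neighbourhood of $z$ has a parametrization

$$\phi:\Omega\cap D_r\to N_1,\qquad\phi(0)=z,$$

where $\Omega$ is a union of wedges. In the cube case $\phi$ is a translation. In the smooth-boundary case $\Omega$ is $\mathbb R^d$ or the half-space $W$.

Choose $j$ with $\Gamma_1(z)\in\kappa_j(I)$. After shrinking $r$, the map $\kappa_j^{-1}\circ\Gamma_1\circ\phi$ extends to an embedding of $\bar D_r$ in $I$. We may assume that it preserves orientation, since precomposing $\phi$ with the reflection of the first coordinate leaves $\Omega$ unchanged. The disc theorem in $I$ then gives a compactly supported diffeomorphism $\psi$ such that

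$$\kappa_j\circ\psi=\Gamma_1\circ\phi\quad\text{on }\Omega\cap D_r .$$

For any $v\in\Omega\cap D_r$, the sheet of $\Gamma_1$ at $\phi(v)$ is the germ of $\kappa_j\psi(\Omega\cap I)$. The set $\Omega$, together with those wedges that contain $v$ and are not contained in $\Omega$, tiles a neighbourhood of $v$. By (P2), the images of those wedges are sheets at active points of any $(j,\psi)$-deformed lap.

So one pair $(j,\psi)$ completes the sheets at all points of a neighbourhood of $z$. Since $N_1$ is compact, finitely many pairs $(j_1,\psi_1),\dots,(j_K,\psi_K)$ complete all sheets of $\Gamma_1$.

**Step 7** (Assembly). On $N_K$, apply the $(j_k,\psi_k)$-deformation to the $k$-th lap for each $k$. Every active point belongs to a complete set by Step 5. By (P1) and Step 4, the sheet at an inactive point is a sheet of $\Gamma_1$. By Step 6, that point forms a complete set together with suitable active points. Lem. B.2 shows that the deformed immersion is balanced.

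In the smooth-boundary case $N_K\cong Z$, and we are done. In the cube case, pull the immersion and its weight back to $[0,K\tau]\times F$, which is affinely equivalent to $Q$. The sum in (2) changes only on the image of $\{0\}\times F$, a null set. ∎

### B.3 Proof of Corollary 4.1

A compact space that immerses in $\mathbb R^d$ immerses in every $d$-manifold, by scaling into a chart. This covers the cube. Every connected noncompact parallelizable $d$-manifold without boundary immerses in $\mathbb R^d$ [11]. Applied to $Z$ with an open collar attached, this proves sufficiency.

Conversely, a universal $Z$ immerses in $\mathbb T^d$ and is therefore parallelizable. If $Z$ were closed, its immersions in $S^d$ and $\mathbb T^d$ would be finite coverings. For $d\ge2$, the first forces $Z\cong S^d$ and the second forces an infinite fundamental group, a contradiction. ∎

### B.4 Proof of Theorem 4.2

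It suffices to show that every sequence $\mu_k\in\mathcal P$ has a subsequence that admits generators with bounded $H^\beta$ norms. Let $M_k$ be the support of $\mu_k$.

**Step 1** (A limit manifold). Pass to a subsequence along which $M_k$ converges in Hausdorff distance to a compact connected set $M_\infty$. Cover $M_\infty$ by finitely many balls of radius $1/(2L)$ centred on it. Approximate their centres by points of $M_k$, and apply the Arzelà–Ascoli theorem to the graphs at those points. Along a further subsequence, the tangent planes converge and the graph functions converge locally in $C^1$. Hence $M_\infty$ is a closed $C^1$ submanifold.

**Step 2** (A common smooth model). There is a $C^1$ diffeomorphism from $M_\infty$ onto a closed smooth submanifold $M_0$ of some Euclidean space [12, Ch. 2]. Extend it to a $C^1$ map on $\mathbb R^D$, mollify, and project onto $M_0$. Diffeomorphisms form a $C^1$-open set. We thus obtain a smooth map $R$ from a neighbourhood of $M_\infty$ to $M_0$ that restricts to a diffeomorphism on $M_\infty$.

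In the graph coordinates, the maps $R|_{M_k}$ are bounded in $H^\beta$ and converge in $C^1$ to $R|_{M_\infty}$. For large $k$, their differentials are therefore uniformly invertible, and they are injective on balls of a fixed radius.

They are also globally injective for large $k$. Otherwise, pairs of points with equal images would accumulate at two distinct points of $M_\infty$ with equal images. They are onto because their images are open and closed.

By the inverse function theorem, the inverses $\iota_k:M_0\to M_k$ are bounded in $H^\beta$. By change of variables, the densities of $R_\#\mu_k$ are bounded in $H^{\beta-1}$ and bounded below.

**Step 3** (Composition). Normalize the volume of $M_0$ to one. Thm. 4.1 gives a fixed smooth $g_0:Q\to M_0$ with $(g_0)_\#U=\mathrm{vol}$. Lem. B.3 gives maps $T_k$, bounded in $H^\beta$, with $(T_k)_\#\mathrm{vol}=R_\#\mu_k$. Then $\iota_k\circ T_k\circ g_0$ generates $\mu_k$ and is bounded in $H^\beta$. ∎

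### B.5 Proof of Proposition 4.1

A $C^1$ generator $g$ is an immersion, and it is onto because its image is closed and has full measure. Suppose the conclusion fails. Then $g$ is injective on the interior of $Z$.

Consider the tangent cones of the sheets over a point $x$. They cover $T_xM$, since otherwise some points near $x$ would have no preimage. Their interiors are disjoint, since otherwise some points would have two interior preimages. In particular, $g(\operatorname{int}Z)=M\setminus g(\partial Z)$.

If $x\in g(\partial Z)$ is not the image of a corner, it has exactly two preimages, and their cones are opposite half-spaces. The two sheets are then the regions above one $C^1$ graph and below another. They cover a neighbourhood of $x$ and have disjoint interiors, so the graphs coincide. Away from the images of corners, $g(\partial Z)$ is thus a $C^1$ hypersurface that is doubly covered by the boundary.

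*(a)* There are no corners, so $g(\partial Z)$ is a closed hypersurface with connected complement. But every closed hypersurface separates a simply connected manifold [12, Ch. 4], a contradiction.

*(b)* Let $P$ be the set of images of the four corners, and let $v=|g^{-1}(P)|$. The cone at a corner has angle less than $\pi$. So the fibre over a point of $P$ consists either of at least three corners, or of one edge point and at least two corners. Hence either $|P|=1$ and $v\in\{4,5\}$, or $|P|=2$ and $v=6$.

Removing $g^{-1}(P)$ cuts $\partial Z$ into $v$ open arcs, which doubly cover $v/2$ open arcs in $M$. In particular, $v$ is even. We obtain a cell decomposition of $M$ with $|P|$ vertices, $v/2$ edges and one face. In both remaining cases its Euler characteristic is $|P|-v/2+1=0$, a contradiction. ∎

### B.6 Proof of Corollary 4.2

Given Thm. 4.2, the upper bound follows the strategy of [22]. We include it because that work uses a latent torus and loses logarithmic factors. Choose $\delta=2^{-J}\asymp n^{-1/(2\beta-2+d)}$, and put $\varepsilon=\delta^{\beta+\gamma-1}$.

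**Step 1** (A small net of generators). Let $P_j$ be the $L^2(Q)$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the dyadic cubes of side $2^{-j}$. Set $\Delta_j=P_j-P_{j-1}$, with $P_{-1}=0$. Taylor's theorem gives

$$\|\Delta_jh\|_\infty\le C2^{-js}\|h\|_{H^s}\qquad(0\le s\le\beta).$$

By mollification, smooth test functions $f$ suffice in the definition of $d_\gamma$. For $g,g'\in\mathcal G_B$ and $g_t=tg+(1-t)g'$,

$$\int(f\circ g-f\circ g')\,dU=\int_0^1\sum_{j\ge0}\big\langle\Delta_j(\nabla f\circ g_t),\,\Delta_j(g-g')\big\rangle_{L^2}\,dt .$$

Since $\nabla f\circ g_t$ is bounded in $H^{\gamma-1}$, it follows that

$$d_\gamma(g_\#U,g'_\#U)\le C\sum_{j\ge0}2^{-j(\gamma-1)}\|\Delta_j(g-g')\|_\infty.\tag{5}$$

For $j\le J$, the functions $\Delta_jg$ lie in a ball of radius $C2^{-j\beta}$ in a space of dimension at most $C2^{jd}$. Partition this ball into at most $\exp(C2^{jd}(J-j+1))$ cells of diameter at most $2^{-j\beta-(J-j)(\beta+\gamma)}$.

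Let $\mathcal G$ contain one element of $\mathcal G_B$ for each combination of cells that occurs. Then $\log|\mathcal G|\le C\delta^{-d}$. By (5) and Thm. 4.2, every $\mu\in\mathcal P$ is within $C\varepsilon$ of $g^\circ_\#U$ for some $g^\circ\in\mathcal G$.

**Step 2** (Discriminators). For each pair in $\mathcal G$, include in $\mathcal F$ a function of $H^\gamma$ norm at most one that attains the distance $d_\gamma$ between the two generated laws. Put

$$\xi=\max_{f\in\mathcal F}\Big|\frac1n\sum_if(X_i)-\int f\,d\mu\Big|.$$

The objective in (1) is at most $C\varepsilon+\xi$ at $g^\circ$, and hence also at $\hat g$. So $d_\gamma(\hat g_\#U,g^\circ_\#U)\le2C\varepsilon+2\xi$, and

$$d_\gamma(\hat g_\#U,\mu)\le3C\varepsilon+2\xi .$$

**Step 3** (Stochastic error). By Thm. 4.2, we may write $X_i=g^*(U_i)$ with $g^*\in\mathcal G_B$ and independent uniform $U_i$. The functions $f\circ g^*$, $f\in\mathcal F$, lie in a fixed ball of $H^\gamma(Q)$. Their metric entropy at uniform scale $u$ is therefore at most $C\min(u^{-d/\gamma},\delta^{-d})$ [24, Thm. 2.7.1]. Symmetrization and Dudley's bound [24] give

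$$\mathbb E\,\xi\le\frac C{\sqrt n}\Big(1+\delta^{\gamma-d/2}+\int_{\delta^\gamma}^1u^{-d/(2\gamma)}\,du\Big).$$

Since $n^{-1/2}\delta^{\gamma-d/2}\asymp\varepsilon$, the three upper bounds follow.

**Step 4** (Lower bound). These lower rates are known [23], and we recall why they hold in $\mathcal P$. Perturb the uniform density on $S^d$ by mean-zero bumps of height $c\delta^{\beta-1}$, with arbitrary signs, on $\asymp\delta^{-d}$ separated caps of radius $\delta$. For large $L$, these laws lie in $\mathcal P$.

Testing against matching bumps of height $c\delta^\gamma$ shows that each differing sign contributes order $\delta^{\beta-1+\gamma+d}$ to $d_\gamma$. Flipping one sign gives a Kullback–Leibler divergence of $O(c^2n\delta^{2\beta-2+d})=O(c^2)$ between the samples. Assouad's lemma yields a lower bound of order $\varepsilon$. A two-point comparison, with one fixed bump of height $cn^{-1/2}$, yields order $n^{-1/2}$. ∎

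## C Discussion

**Data manifolds with boundary.** One more latent dimension suffices. Let $M$ be compact, connected and smooth with nonempty boundary, and let $\mu$ have a smooth positive density. Choose a smooth $b\ge0$ that vanishes exactly on $\partial M$, with $db\ne0$ there. Then

$$\tilde M=\{(x,y)\in M\times\mathbb R^2:|y|^2=b(x)\}$$

is a closed $(d+1)$-manifold. Draw $x\sim\mu$ and give $y$ a uniform angle $\theta$. Near $\partial M$, use $b$ as a coordinate. Since $db\,d\theta=2\,dy$, the resulting law on $\tilde M$ has a smooth positive density. Generating it from $[0,1]^{d+1}$ and projecting to $M$ gives a smooth generator of $\mu$.

**Quasi-Monte Carlo sampling.** Basu and Owen [1] show that popular maps from the cube to the sphere fail their smoothness conditions for scrambled nets. With the generator of Thm. 4.1, $f\circ g$ is smooth on the closed cube for every smooth $f$. The scrambled-net root mean square error $O(n^{-3/2}(\log n)^{(d-1)/2})$ [16] therefore applies under Asm. 3.1 on every closed manifold.

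**Limitations.** The bound $B$ comes from compactness and is not explicit. Thm. 4.2 excludes integer $\beta$, where Schauder's estimates fail. The classification of priors assumes that the latent and intrinsic dimensions are equal. Finally, Cor. 4.2 concerns a global minimizer over large finite classes and makes no claim about efficient training.
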